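\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Peak Effects in Stable Linear Difference Equations\\ with Few Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar linear difference equations with $s$ delayed terms, arbitrary integer delays, characteristic roots in the disc $|\lambda|\le\rho<1$, and initial values of modulus at most one.
First, we find the largest possible peak of a solution. It is attained by the equation of order~$s$ with all roots equal to~$\rho$, although the class contains equations of arbitrarily high order.
Second, the same equation is shown to be the worst one at each instant $k\ge(s-1)\rho/(1-\rho)$, and to have the largest impulse response and the largest gain from bounded noise.
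Third, for prescribed coprime delays and $s\ge2$, we give a criterion for the worst-case peak to have the maximal order $(1-\rho)^{1-s}$ as $\rho\to1$, and compute the constant when it does.
In particular, the peaks of stable trinomial equations with given delays are unbounded exactly when the shorter delay divides the longer one.
\end{abstract}

\section{Introduction}

A solution of a stable linear difference equation can become very large before it decays. Polyak, Shcherbakov, and Smirnov~\cite{PSS} computed this \emph{peak} for the equation of order~$n$ whose roots all equal~$\rho$. They conjectured that no other location of roots in the disc of radius~$\rho$ gives larger deviations. Ostrovskii and Shcherbakov~\cite{OS} proved the conjecture, together with its extension to polydiscs, by means of Schur polynomials. The worst-case peak for a given order is therefore known, and it grows exponentially with the order.

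Many equations of high order, however, have only a few terms. A first-order plant with delayed feedback leads to the trinomial equation~\cite{Kuruklis}. A basic autoregression for monthly data has the three lags $1$, $12$, and $13$~\cite{BJ}. Trinomial equations are treated in~\cite{PSS} as a separate example, and the peaks exhibited there do not increase with the order. Comparing this example with the case of equal roots raises the question of this paper: \emph{is the peak controlled by the number of terms, whatever the order, and if so, which equation with a given number of terms is the worst?} We have not found this question in the literature.

The method of~\cite{OS} does not answer it. That method estimates the solution through the moduli of all $n$ roots, so it takes no account of the cancellations that make most of the coefficients vanish. The closest results we know concern the Mahler measure~$M$ of a polynomial with nonzero coefficients $c_0,\dots,c_s$, listed by increasing exponent. Improving a bound of Dobrowolski and Smyth~\cite{DS}, Akhtari and Vaaler~\cite{AV} proved that $|c_i|\le C_s^iM$, regardless of the degree. This gives the sharp bound for the first step of a solution.

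Our main result, Theorem~\ref{th:peak}, is that the order can be replaced by the number~$s$ of delayed terms in the formula for the worst-case peak. This holds for all $s$ and all $0<\rho<1$, with no extra factor. We also obtain bounds at individual instants. They are sharp outside an explicit initial time interval, and they include the theorem of~\cite{OS} for discs as the case $n=s$. We then examine prescribed delays and bounded noise.

Removing the terms of a polynomial one at a time by differentiation goes back to Fej\'er~\cite{Fejer}, and removing them from both ends is the method of~\cite{DS,AV}. We use this device to factor transfer functions, and we follow the initial conditions through the same recursion.

Throughout, $C_p^q$ is the binomial coefficient and ${\rm e}=\exp(1)$.
For a series $u$ in powers of~$z$, we write $[z^k]u$ for its $k$th coefficient and $[u]_+$ for its part with nonnegative powers.
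The relation $u\ll v$ means that $|[z^k]u|\le[z^k]v$ for all~$k$; such relations between power series can be added and multiplied.
The sign $\approx$ between functions of $\rho$ means that their ratio tends to one as $\rho\to1$.

\section{Large deviations and the number of terms}

\subsection{Formulation of the problem}

Given integers $0<d_1<\dots<d_s=n$ and nonzero complex numbers $a_1,\dots,a_s$, consider the equation
\begin{equation}\label{eq:main}
x_k+a_1x_{k-d_1}+\dots+a_sx_{k-d_s}=0,\qquad k=0,1,\dots,
\end{equation}
with initial conditions $x^{(0)}=(x_{-n},\dots,x_{-1})\in\mathbb C^n$. The first computed value has index zero, so that equations of different orders can be compared. The peak is
\[
\eta(x^{(0)})=\max_{k\ge0}|x_k|.
\]
For $0<\rho<1$, let $\mathcal E_s(\rho)$ be the class of all equations~\eqref{eq:main}, with any delays, whose characteristic roots satisfy $|\lambda|\le\rho$. Equivalently, the polynomial
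\[
p(z)=1+a_1z^{d_1}+\dots+a_sz^{d_s}
\]
has no zeros in the disc $D=\{|z|<1/\rho\}$. We seek the maximum of $\eta(x^{(0)})$ over $\mathcal E_s(\rho)$ and $\|x^{(0)}\|_\infty\le1$.

Call a formal series $X=\sum_{j\ge1}x_{-j}z^{-j}$ \emph{admissible} if $|x_{-j}|\le1$ for all~$j$. Equation~\eqref{eq:main} is equivalent to
\begin{equation}\label{eq:gen}
\sum_{k\ge0}x_kz^k=-\frac{[pX]_+}{p},
\end{equation}
where the values $x_{-j}$ with $j>n$ play no role. Put $y=1/(1-\rho z)$ and
\[
\beta_{k,l}=[z^k]y^l=C_{k+l-1}^{l-1}\rho^k,\qquad
\alpha_{k,l}=\rho\sum_{j=1}^l(1+\rho)^{j-1}\beta_{k,j},
\]
\[
\beta_l=\max_{k\ge0}\beta_{k,l},\qquad \alpha_l=\max_{k\ge0}\alpha_{k,l}.
\]
We set $\alpha_{k,l}=\beta_{k,l}=0$ for $k<0$, and $\alpha_{k,0}=0$. Up to a shift of time, these sequences are those of~\cite{PSS}. They are nondecreasing in~$l$.

For $p=(1-\rho z)^s$ and $x_{-j}=(-1)^{j-1}$, we have $[pX]_+=(p(z)-p(-1))/(1+z)$. Since $(1+\rho)y-1=\rho(1+z)y$, formula~\eqref{eq:gen} becomes
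\begin{equation}\label{eq:equal}
\sum_{k\ge0}x_kz^k=\frac{(1+\rho)^sy^s-1}{1+z}=\rho\sum_{j=1}^s(1+\rho)^{j-1}y^j.
\end{equation}
Thus equal roots and alternating initial conditions give $x_k=\alpha_{k,s}$, with peak~$\alpha_s$.

\subsection{Removal of terms: A factorization}

Let $f$ be a polynomial of degree $N\ge1$ with $f(0)\ne0$. Its \emph{gap}~$g$ is the least positive exponent occurring in it. Define
\[
f_0=f-\frac{zf'}{N},\qquad f_1=(\rho z)^{-g}\,\frac{zf'}{N},
\qquad\text{so that}\quad f=f_0+(\rho z)^gf_1.
\]
Both $f_0$ and $f_1$ have one term fewer than~$f$, and neither vanishes at the origin. If $f$ has at least three terms, then $f_0$ has the same gap as~$f$.

Let $\tilde f$ be obtained from $f$ by replacing each factor $z-\zeta$, $\zeta\in D$, with $(1-\rho^2\bar\zeta z)/\rho$. Then $\tilde f$ has degree~$N$, it has no zeros in~$D$, and $|\tilde f|=|f|$ on~$\partial D$. For a constant we put $\tilde f=f$.

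The next lemma is a form of the classical results of Laguerre and Bernstein on polar derivatives; see~\cite{RS}. We include the short proof.

\begin{lemma}\label{lem:polar}
The polynomial $G=\tilde f-z\tilde f'/N$ has no zeros in~$D$ and satisfies $G/\tilde f\ll y$. On $\partial D$ we have $|f_0|\le|G|$ and $|f_1|\le|G|$.
\end{lemma}

\begin{proof}
Rescale $z$ so that $\rho=1$. Writing $\tilde f=c\prod_j(1-\lambda_jz)$ with $|\lambda_j|\le1$, we get
\[
\frac G{\tilde f}=\frac1N\sum_{j=1}^N\frac1{1-\lambda_jz}\ll y,
\]
and the real part of this function exceeds $1/2$ in~$D$.

Let $\zeta_j$ be the zeros of $f$, and let $|z|=1$, $f(z)\ne0$. Then
\[
\frac{zf'}{Nf}=\frac12+\frac1{2N}\sum_{j=1}^N\frac{z+\zeta_j}{z-\zeta_j}=\frac12+u+iv
\]
with real $u,v$. The $j$th summand has positive real part exactly when $|\zeta_j|<1$. Replacing $\zeta_j$ with $1/\bar\zeta_j$ reverses the sign of its real part and preserves its imaginary part. Hence $z\tilde f'/(N\tilde f)=\frac12-U+iv$ with $U\ge|u|$. Consequently, both $|f_0/f|=|\frac12-u-iv|$ and $|f_1/f|=|\frac12+u+iv|$ are at most $|\frac12+U-iv|=|G/\tilde f|$. The remaining points of the circle follow by continuity.
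\end{proof}

Fix an equation in $\mathcal E_s(\rho)$. Let \emph{generation}~$0$ consist of~$p$. For $0\le l<s$, let generation $l+1$ consist of all $f_0$ and $f_1$ with $f$ in generation~$l$. A polynomial of generation~$l$ has $s+1-l$ terms, and it may have zeros in~$D$.

\begin{lemma}\label{lem:gen}
Let $f$ belong to generation $l$, $0\le l\le s$. Then

(a) $f/p\ll y^l$;

(b) $E\tilde f/p\ll y^{l+1}$ for every power series $E\ll y$;

(c) $\tilde f/p\ll y^l$ if $l\ge2$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of analytic functions in $D$ bounded in modulus by one. Suppose that polynomials $A,B$ satisfy $|A|\le|B|$ on $\partial D$ and that $B$ has no zeros in~$D$. Then $A/B$ has no poles in the closed disc, so $A/B\in\mathcal B$. In particular, $f/\tilde f\in\mathcal B$, and in the setting of Lemma~\ref{lem:polar} we have $\widetilde{f_i}/G\in\mathcal B$ for $i=0,1$. The identity
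\[
\frac{\widetilde{f_i}}{p}=\frac{\widetilde{f_i}}{G}\cdot\frac G{\tilde f}\cdot\frac{\tilde f}p
\]
and induction, starting with $\tilde p=p$, show that both $\tilde f/p$ and $f/p$ have the form
\begin{equation}\label{eq:product}
\varphi H_1\cdots H_l,\qquad \varphi\in\mathcal B,\quad H_j\ll y.
\end{equation}

We claim that every product~\eqref{eq:product} with $l\ge2$ is $\ll y^l$. It suffices to take $l=2$ and rescale to $\rho=1$. The coefficients $u_0,\dots,u_k$ of $\varphi H_1$ do not change if $H_1$ is truncated at degree~$k$. Parseval's identity and $|\varphi|\le1$ therefore give $\sum_{j\le k}|u_j|^2\le k+1$. By the Cauchy--Schwarz inequality,
\[
|[z^k]\varphi H_1H_2|\le\sum_{j\le k}|u_j|\le k+1,
\]
as claimed. This proves (c), (b) for $l\ge1$, and (a) for $l\ge2$.

The case $l=0$ is trivial. For (a) with $l=1$, Lemma~\ref{lem:polar} gives $p_0/p\ll y$, and then $p_1/p=(\rho z)^{-d_1}(1-p_0/p)\ll y$.
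\end{proof}

\subsection{Arbitrary delays: Bounds at a given instant}

Let $X$ be admissible and let $f$ have gap~$g$. Write $z^gX=P+X'$, where $X'$ is admissible and $P$ is a polynomial with $P\ll W_g:=1+z+\dots+z^{g-1}$. Then
\begin{equation}\label{eq:split}
[fX]_+=[f_0X]_++\rho^g[f_1X']_++\rho^gPf_1.
\end{equation}
For a fixed instant $k\ge0$, define
\[
\Phi(f)=\sup_{X\ \text{admissible}}\Bigl|[z^k]\frac{[fX]_+}{p}\Bigr|,
\qquad
w_l(g)=[z^k]\rho^gW_gy^l=\rho^g\sum_{i=0}^{g-1}\beta_{k-i,l}.
\]
By~\eqref{eq:gen}, $\Phi(p)$ is the maximum of $|x_k|$ over $\|x^{(0)}\|_\infty\le1$.

\begin{lemma}\label{lem:rec}
(a) If $f$ has gap $g$ and belongs to generation $l-1$, $1\le l\le s-1$, then
\begin{equation}\label{eq:rec}
\Phi(f)\le\Phi(f_0)+\rho^g\Phi(f_1)+w_l(g).
\end{equation}
(b) If $f$ has gap $g$ and belongs to generation $s-1$, then $\Phi(f)\le\rho\beta_{k,s}$. For $s\ge3$ we have the stronger bound $\Phi(f)\le\frac12(\rho+\rho^g)\beta_{k,s}$.
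\end{lemma}

\begin{proof}
Part (a) follows from~\eqref{eq:split}, since $f_1/p\ll y^l$ by Lemma~\ref{lem:gen}(a).

In part (b), $f=c_0+c_1(\rho z)^g$ is a binomial. Hence $\tilde f=c(1-\kappa(\rho z)^g)$ with $|\kappa|\le1$ and $|c|=\max\{|c_0|,|c_1|\}$. Also $[fX]_+=c_1\rho^gP$. Thus $[fX]_+/p=E\tilde f/p$, where
\begin{equation}\label{eq:E}
E=\frac{[fX]_+}{\tilde f}\ll\frac{\rho^gW_g}{1-(\rho z)^g}=\sum_{j\ge0}r_j(\rho z)^j,
\qquad r_j=\rho^{\,g-(j\bmod g)}.
\end{equation}
Since $r_j\le\rho$, we have $E\ll\rho y$, and Lemma~\ref{lem:gen}(b) gives the first bound.

The sequence $r_j$ is periodic and increases within each period. So the mean of $r_0,\dots,r_j$ never exceeds $(\rho+\dots+\rho^g)/g$, which is at most $\frac12(\rho+\rho^g)$ by convexity. It follows that $Ey\ll\frac12(\rho+\rho^g)y^2$. For $s\ge3$, Lemma~\ref{lem:gen}(c) gives $\tilde f/p\ll y^{s-1}$, and the second bound follows.
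\end{proof}

A gap $g>1$ has two opposite effects in~\eqref{eq:rec}. It lets $g$ initial values act through $w_l(g)$, and it reduces the weight of $\Phi(f_1)$. To compare them, we write $t=\rho^{g-1}$ in this subsection and the next. Since $\rho^i\beta_{k-i,l}\le\beta_{k,l}$, we have
\begin{equation}\label{eq:w1}
w_l(g)\le(\rho+\dots+\rho^g)\beta_{k,l}=\rho\beta_{k,l}+(1-t)\frac{\rho^2}{1-\rho}\beta_{k,l}.
\end{equation}

\begin{theorem}\label{th:instant}
For every equation in $\mathcal E_s(\rho)$, every $\|x^{(0)}\|_\infty\le1$, and every $k\ge0$,
\begin{equation}\label{eq:allk}
|x_k|\le\alpha_{k,s}+\frac{\rho}{1+\rho}\,\alpha_{k-1,s}.
\end{equation}
The sharp bound $|x_k|\le\alpha_{k,s}$ holds in each of the following cases:
\[
\text{(i) } k\ge\frac{(s-1)\rho}{1-\rho};\qquad
\text{(ii) } \rho\le\frac12;\qquad
\text{(iii) } n=s;\qquad
\text{(iv) } s\le2.
\]
\end{theorem}

\begin{proof}
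From $\rho^gW_g\ll\rho y=\rho+\rho^2zy$ we get $w_l(g)\le\rho\beta_{k,l}+\rho^2\beta_{k-1,l+1}$. Iterating Lemma~\ref{lem:rec} with $\rho^g\le\rho$ yields
\[
\Phi(p)\le\alpha_{k,s}+\rho^2\sum_{l=1}^{s-1}(1+\rho)^{l-1}\beta_{k-1,l+1},
\]
which implies~\eqref{eq:allk}.

Next suppose that, for $1\le l\le s-1$ and all gaps that occur,
\begin{equation}\label{eq:balance}
w_l(g)\le\rho\beta_{k,l}+(1-t)\rho^2\beta_{k,l+1}.
\end{equation}
Define $T_s=\rho\beta_{k,s}$ and $T_l=\rho\beta_{k,l}+(1+\rho)T_{l+1}$, so that $T_1=\alpha_{k,s}$. We have $\Phi\le T_s$ on generation $s-1$. If $\Phi\le T_{l+1}$ on generation~$l$, then \eqref{eq:rec}, \eqref{eq:balance}, and $\rho\beta_{k,l+1}\le T_{l+1}$ give
\[
\Phi(f)\le(1+t\rho)T_{l+1}+\rho\beta_{k,l}+(1-t)\rho T_{l+1}=T_l
\]
on generation $l-1$. Hence $\Phi(p)\le\alpha_{k,s}$.

Since $\beta_{k,l+1}=\frac{k+l}{l}\beta_{k,l}$, inequality~\eqref{eq:w1} implies~\eqref{eq:balance} whenever $k\ge l\rho/(1-\rho)$. This settles~(i).

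In case (ii), the same argument gives~\eqref{eq:balance} for $l=1$ and all $k\ge1$, and for $k=0$ it is obvious. Thus $\rho^gW_gy\ll\rho y+(1-t)\rho^2y^2$. Multiplying by $y^{l-1}$, we obtain~\eqref{eq:balance} for all $l$ and~$k$.

In case (iii), all gaps equal one, and~\eqref{eq:balance} is an equality.

In case (iv), the assertion for $s=1$ is Lemma~\ref{lem:rec}(b). Let $s=2$ and $g=d_1$. The binomial $p_0$ has no zeros in~$D$ by Lemma~\ref{lem:polar}, so $[p_0X]_+/p_0\ll\rho y$ by~\eqref{eq:E}. Also $p_0/p=1-(\rho z)^gp_1/p$ and $p_1/p\ll y$. Therefore
\[
\frac{[p_0X]_++\rho^gPp_1}{p}\ll\rho y\bigl(1+(\rho z)^gy\bigr)+\rho y\sum_{i=0}^{g-1}(\rho z)^i=\rho y+\rho y^2.
\]
The remaining term of~\eqref{eq:split} contributes at most $\rho^g\Phi(p_1)\le\rho^2\beta_{k,2}$. The total is $\rho\beta_{k,1}+\rho(1+\rho)\beta_{k,2}=\alpha_{k,2}$.
\end{proof}

Case (iii) is the conjecture of~\cite{PSS}, first proved in~\cite{OS}.

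\subsection{Arbitrary delays: The exact worst-case peak}

For $s\ge3$ and $\rho>1/2$, Theorem~\ref{th:instant} does not exclude a peak higher than~$\alpha_s$ at an early instant. To rule this out, we need to compare the equal-root peaks of neighboring orders.

\begin{lemma}\label{lem:num}
Let $1/2<\rho<1$. Then

(a) $\beta_l\le\frac32(1-\rho)\beta_{l+1}$ for $l\ge2$;

(b) $\alpha_l\le\frac23(1+\rho)^l\beta_{l+1}$ for $l\ge1$;

(c) $\alpha_l\ge\frac12(1+\rho)^l\beta_l$ for $l\ge2$.
\end{lemma}

\begin{proof}
For $l\ge2$, choose $j$ with $\beta_{j,l}=\beta_l$. Since $\beta_{1,l}=l\rho>1$, we have $j\ge1$.

(a) The inequality $\beta_{j+1,l}\le\beta_{j,l}$ means that $(1-\rho)(j+l)\ge l-1$. Hence
\[
(1-\rho)\beta_{l+1}\ge(1-\rho)\frac{j+l}{l}\beta_l\ge\frac{l-1}{l}\beta_l,
\]
which suffices for $l\ge3$.

For $l=2$, put $m=j+1\ge2$. Then $\beta_2=m\rho^{m-1}$, and maximality gives $\frac{m-1}m\le\rho\le\frac m{m+1}$. On this interval $\rho^{m-1}(1-\rho)$ decreases. Using $\beta_3\ge\beta_{2m-2,3}=m(2m-1)\rho^{2m-2}$, we find
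\[
\frac{(1-\rho)\beta_3}{\beta_2}\ge(2m-1)\rho^{m-1}(1-\rho)\ge\frac{2-1/m}{(1+1/m)^m}\ge\frac23.
\]
The last step follows from the binomial expansion:
\[
\Bigl(1+\frac1m\Bigr)^m\le2+\frac12\Bigl(1-\frac1m\Bigr)+\Bigl(1-\frac2m\Bigr)\sum_{i\ge3}\frac1{i!}\le3-\frac3{2m}.
\]

(b) For $l=1$, use $\alpha_1=\rho$ and $\beta_2\ge1$. For $l\ge2$, induction and (a) give
\begin{align*}
\alpha_l&\le\alpha_{l-1}+\rho(1+\rho)^{l-1}\beta_l\le\bigl(\tfrac23+\rho\bigr)(1+\rho)^{l-1}\beta_l\\
&\le\bigl(1+\tfrac32\rho\bigr)(1-\rho)(1+\rho)^{l-1}\beta_{l+1}.
\end{align*}
It remains to note that $(1+\frac32\rho)(1-\rho)\le1\le\frac23(1+\rho)$.

(c) Multiplying~\eqref{eq:equal}, with $s=l$, by $1+z$ gives $\alpha_{j,l}+\alpha_{j-1,l}=(1+\rho)^l\beta_l$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:peak}
Let $s\ge1$ and $0<\rho<1$. For every equation in $\mathcal E_s(\rho)$, of any order, and every $\|x^{(0)}\|_\infty\le1$,
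\[
\eta(x^{(0)})\le\alpha_s=\max_{k\ge0}\;\rho^{k+1}\sum_{j=0}^{s-1}C_{k+j}^{j}(1+\rho)^j.
\]
Equality holds for the equation with characteristic polynomial $(\lambda-\rho)^s$ and initial conditions $x_{-j}=(-1)^{j-1}$.
\end{theorem}

\begin{proof}
The assertion about equality is~\eqref{eq:equal}. By Theorem~\ref{th:instant}, we may assume that $s\ge3$ and $\rho>1/2$. Fix $k\ge0$ and put
\[
\Theta_l=\frac{\alpha_s-\alpha_{k,l-1}}{(1+\rho)^{l-1}}\quad(1\le l\le s),
\qquad \gamma=\frac{\rho^2}{1-\rho}\,\beta_{s-1}.
\]
Then
\begin{equation}\label{eq:theta}
\Theta_1=\alpha_s,\qquad \Theta_l=\rho\beta_{k,l}+(1+\rho)\Theta_{l+1},\qquad \Theta_s\ge\rho\beta_{k,s},
\end{equation}
the last relation because $\alpha_s\ge\alpha_{k,s}$. In particular, $\Theta_l$ decreases with~$l$. We show by descending induction on $l=s-1,\dots,1$ that $\Phi\le\Theta_l$ on generation $l-1$. For $l=1$ this is the theorem.

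We first record two estimates. Parts (c), (b), and (a) of Lemma~\ref{lem:num} give
\[
\Theta_{s-1}\ge\frac{(1+\rho)^2}{2}\beta_s-\frac23\beta_{s-1}\ge\Bigl[\frac{(1+\rho)^2}2-(1-\rho)\Bigr]\beta_s.
\]
The bracket equals $\frac12\rho+\frac32\rho^2+(1-\rho)(\rho-\frac12)$, and $\gamma\le\frac32\rho^2\beta_s$ by part~(a). Hence
\begin{equation}\label{eq:key}
\Theta_{s-1}\ge\tfrac12\rho\beta_s+\gamma.
\end{equation}
Next, $(g-1)\rho^g\le\sum_{i=2}^g\rho^i=(1-t)\rho^2/(1-\rho)$. So for $l\le s-1$,
\begin{equation}\label{eq:w2}
w_l(g)\le\rho^g\beta_{k,l}+(g-1)\rho^g\beta_l\le t\rho\beta_{k,l}+(1-t)\gamma.
\end{equation}

Let $l=s-1$. A polynomial $f$ of generation $s-2$ has three terms, so $f_0$ is a binomial with the same gap~$g$. Apply the stronger bound of Lemma~\ref{lem:rec}(b) to $f_0$ and the weaker one to~$f_1$. With~\eqref{eq:rec} and~\eqref{eq:w2}, this gives
\begin{align*}
\Phi(f)&\le\tfrac12(1+t)\rho\beta_{k,s}+t\rho^2\beta_{k,s}+t\rho\beta_{k,s-1}+(1-t)\gamma\\
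&=t\bigl[\rho\beta_{k,s-1}+(1+\rho)\rho\beta_{k,s}\bigr]+(1-t)\bigl[\tfrac12\rho\beta_{k,s}+\gamma\bigr].
\end{align*}
Both brackets are at most $\Theta_{s-1}$, the first by~\eqref{eq:theta} and the second by~\eqref{eq:key}.

Now let $l\le s-2$. Adding~\eqref{eq:w1} and~\eqref{eq:w2} with weights $1-\rho$ and $\rho$, we obtain
\[
w_l(g)\le\rho\beta_{k,l}+(1-t)\rho\gamma.
\]
By~\eqref{eq:key}, $\gamma\le\Theta_{s-1}\le\Theta_{l+1}$. Hence, for $f$ in generation $l-1$, inequality~\eqref{eq:rec} and the induction hypothesis give
\[
\Phi(f)\le(1+t\rho)\Theta_{l+1}+\rho\beta_{k,l}+(1-t)\rho\Theta_{l+1}=\Theta_l.\qedhere
\]
\end{proof}

Two comments are in order.

First, the theorem gives a lower bound on the complexity of a model. If a trajectory with unit initial conditions exceeds $\alpha_s$, then an equation with roots in $|\lambda|\le\rho$ that generates it must have more than $s$ delayed terms.

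Second, for fixed $s\ge2$, maximization over $k$ gives
\begin{equation}\label{eq:asym}
\beta_s\approx\frac1{(s-1)!}\Bigl(\frac{s-1}{{\rm e}(1-\rho)}\Bigr)^{s-1},\qquad \alpha_s\approx2^{s-1}\beta_s,
\end{equation}
while $\beta_1=1$. So the exponent $n-1$ in the bound based on the order drops to $s-1$.

\subsection{Prescribed delays: Asymptotics of the peak}

Let $s\ge2$ and fix the delays $d=(d_1,\dots,d_s)$. We assume that their greatest common divisor is one, since otherwise \eqref{eq:main} splits into independent equations on residue classes. Let $\eta_d(\rho)$ be the supremum of the peaks over the equations in $\mathcal E_s(\rho)$ with these delays and over $\|x^{(0)}\|_\infty\le1$.

The polynomial $p$ has a zero of multiplicity at least $s$ at $z=1$ if and only if $R(0)+\sum_ia_iR(d_i)=0$ for every polynomial $R$ of degree less than~$s$. By Lagrange interpolation, there is exactly one such $p$, namely
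\[
p_*(z)=1+\sum_{i=1}^sa_i^*z^{d_i},\qquad a_i^*=-\prod_{j\ne i}\frac{d_j}{d_j-d_i}.
\]
We have $p_*^{(s)}(1)=R(0)+\sum_ia_i^*R(d_i)$ for every monic $R$ of degree~$s$. Taking $R$ with the zeros $d_1,\dots,d_s$ gives
\begin{equation}\label{eq:deriv}
|p_*^{(s)}(1)|=d_1\cdots d_s.
\end{equation}
Consequently, even if some $a_i$ are allowed to vanish, all zeros of $p$ have multiplicity at most~$s$, and a zero $\zeta$ has multiplicity $s$ only if $p(z)=p_*(z/\zeta)$. Since the delays are coprime, there is at most one such zero.

Let $L$ be the sum of the moduli of the coefficients of the polynomial $p_*(z)/(1-z)$.

\begin{theorem}\label{th:delays}
Let $s\ge2$ and $\gcd(d_1,\dots,d_s)=1$. If $p_*$ has no zeros in $|z|<1$, then
\[
\lim_{\rho\to1}\frac{\eta_d(\rho)}{\alpha_s}=\frac{s!\,L}{2^{s-1}d_1\cdots d_s}.
\]
Otherwise, $\eta_d(\rho)=O\bigl((1-\rho)^{2-s}\bigr)$ as $\rho\to1$.
\end{theorem}

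\begin{proof}
By compactness, it suffices to prove the upper estimates along sequences with $\rho\to1$ for which the coefficients and the initial conditions converge. Put $\chi(\lambda)=\lambda^np(1/\lambda)$ and $Q(\lambda)=\lambda^{n-1}[pX]_+(1/\lambda)$. Both are polynomials, and by~\eqref{eq:gen}, $-x_k$ is the sum of the residues of $\lambda^kQ/\chi$.

Surround the distinct roots of $\lim\chi$ by small disjoint discs. The disc about a root $\mu$ of multiplicity $m\le s$ eventually contains exactly $m$ roots $\lambda_1,\dots,\lambda_m$ of~$\chi$. The functions $F=Q\prod_{i=1}^m(\lambda-\lambda_i)/\chi$ are analytic and converge uniformly in this disc. The sum of the residues in it is the divided difference of $\lambda^kF$ at these roots. By the Leibniz rule, it equals
\begin{equation}\label{eq:leibniz}
\sum_{j=1}^m h_{k-j+1}(\lambda_1,\dots,\lambda_j)\,F[\lambda_j,\dots,\lambda_m],
\end{equation}
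where $h_r$ is the sum of all monomials of degree $r$, and $h_r=0$ for $r<0$.

The divided differences of $F$ are bounded, and $|h_{k-j+1}(\lambda_1,\dots,\lambda_j)|\le\beta_{k-j+1,j}\le\beta_j$. So~\eqref{eq:leibniz} is $O(\beta_m)$ uniformly in~$k$, and it is $O(1)$ if $|\mu|<1$. The peak is therefore $O(\beta_{s-1})$ unless $\lim\chi$ has a root $\mu$ of multiplicity~$s$ with $|\mu|=1$. In that case $\lim p=p_*(\mu z)$, which forces $p_*$ to have no zeros in $|z|<1$. In view of~\eqref{eq:asym}, this proves the second assertion.

If such a root is present, the substitution $x_k\mapsto\mu^{-k}x_k$ reduces to $\mu=1$. The peak is then at most $|F(\lambda_s)|\beta_s+O(\beta_{s-1})$. By~\eqref{eq:deriv}, $|F(\lambda_s)|$ tends to $s!\,|[p_*X]_+(1)|/(d_1\cdots d_s)$, where $X$ represents the limiting initial conditions. Since $p_*(1)=0$,
\[
[p_*X]_+(1)=\sum_{j=1}^nx_{-j}\sum_{i:\,d_i\ge j}a_i^*=-\sum_{j=1}^nx_{-j}\,[z^{j-1}]\frac{p_*}{1-z}.
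\]
The maximum modulus of this expression over admissible $X$ is~$L$. With~\eqref{eq:asym}, this gives the required upper limit.

For the lower limit, take $p(z)=p_*(\rho z)$ and a maximizing~$X$. Then $\lambda_1=\dots=\lambda_s=\rho$, and $-x_k=F(\rho)\beta_{k-s+1,s}+O(\beta_{s-1})$ uniformly in~$k$. It remains to maximize over~$k$.
\end{proof}

\subsection{Autoregression with bounded noise}

Consider the equation
\begin{equation}\label{eq:noise}
x_k+a_1x_{k-d_1}+\dots+a_sx_{k-d_s}=v_k,\qquad |v_k|\le\varepsilon,\quad k=0,1,\dots
\end{equation}
It was analyzed in~\cite{PSS} for $n=s$ and equal roots. The estimates found there hold throughout $\mathcal E_s(\rho)$ in the following form.

\begin{theorem}\label{th:noise}
Suppose that the homogeneous part of~\eqref{eq:noise} belongs to $\mathcal E_s(\rho)$. Then the impulse response satisfies $|[z^k](1/p)|\le\beta_{k,s}$ for all~$k$. For $x^{(0)}=0$,
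\[
|x_k|\le\varepsilon\sum_{j=0}^k\beta_{j,s}.
\]
Both bounds are attained for $p=(1-\rho z)^s$, the second with $v_k\equiv\varepsilon$. For $\|x^{(0)}\|_\infty\le1$ and all $k\ge0$,
\[
|x_k|\le\alpha_s+\varepsilon(1-\rho)^{-s}.
\]
\end{theorem}

\begin{proof}
The operation $f\mapsto f_0$ preserves the constant term, so the polynomial~$1$ belongs to generation~$s$. Lemma~\ref{lem:gen}(a) gives $1/p\ll y^s$. The solution is the sum of the homogeneous solution and the convolution of $v$ with the coefficients of $1/p$. Now use Theorem~\ref{th:peak} and $\sum_{j\ge0}\beta_{j,s}=(1-\rho)^{-s}$.
\end{proof}

Without noise, the initial conditions $(0,\dots,0,1)$ give $x_k=[z^{k+1}](1/p)$. For them, the sharp bound $|x_k|\le\beta_{k+1,s}$ thus holds at every instant.

\section{Two special equations}

We apply the results to the two examples from the Introduction.

\subsection{Trinomial equations}

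Consider
\begin{equation}\label{eq:tri}
x_k+a_1x_{k-m}+a_2x_{k-n}=0,\qquad 1\le m<n.
\end{equation}
If the roots lie in $|\lambda|\le\rho$ and $\|x^{(0)}\|_\infty\le1$, then Theorem~\ref{th:instant} gives
\[
|x_k|\le(k+2)\rho^{k+1}+(k+1)\rho^{k+2}
\]
for all $k$, $m$, and $n$. To see the influence of the delays, let $m$ and $n$ be coprime. Here
\[
p_*(z)=1-\frac{nz^m-mz^n}{n-m}.
\]

For $m=1$, we have the equation of~\cite{Kuruklis}. The polynomial
\[
\frac{p_*(z)}{1-z}=1-\frac{z+\dots+z^{n-1}}{n-1}
\]
has no zeros in $|z|<1$, and $L=2$. By Theorem~\ref{th:delays},
\[
\eta_d(\rho)\approx\frac2n\,\alpha_2\approx\frac4{{\rm e}\,n(1-\rho)}.
\]
In~\cite{PSS}, a particular solution of the equation with a double root was shown to have a normalized peak of about $1/({\rm e}(n-1)(1-\rho))$, in our notation. That example therefore has the correct order, and the worst case is asymptotically $4(n-1)/n$ times larger.

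For $m\ge2$, the polynomial $p_*$ must have a zero in $|z|<1$. Otherwise Lemma~\ref{lem:polar}, applied to $p_*(\rho z)$, would give
\[
\frac m{n-m}\,|z^n-z^m|\le|1-z^m|,\qquad |z|=1,
\]
which fails at $z=\exp(2\pi i/m)$. Theorem~\ref{th:delays} then shows that $\eta_d(\rho)$ stays bounded as $\rho\to1$.

Dividing arbitrary delays by their greatest common divisor, we obtain the following criterion. \emph{For fixed $m<n$, the peaks of~\eqref{eq:tri} with unit initial conditions are unbounded over the stability domain if and only if $m$ divides~$n$.}

\subsection{Seasonal equations}

Let $d=(1,m,m+1)$ with $m\ge2$. These are the lags of the first-order multiplicative seasonal model~\cite{BJ}, but we let all three coefficients vary independently. For $m=12$ and $\rho=0.9$, the bound based on the order is $\alpha_{13}$, which is about $2.5\cdot10^{14}$. Theorem~\ref{th:peak} replaces it with $\alpha_3$, which is about~$98$.

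For these delays,
\[
p_*(z)=1-\frac{m+1}{m-1}(z-z^m)-z^{m+1},
\]
\[
q(z):=\frac{p_*(z)}{1-z}=1-\frac{2(z+\dots+z^{m-1})}{m-1}+z^m.
\]
The function ${\rm e}^{-im\theta/2}q({\rm e}^{i\theta})$ is real. At $\theta=2\pi j/m$, $j=1,\dots,m-1$, it takes the values $(-1)^j2m/(m-1)$. These sign changes give $m-2$ zeros of $q$ on the unit circle, and the other two are at $z=1$. Theorem~\ref{th:delays} applies with $L=4$ and gives
\[
\eta_d(\rho)\approx\frac6{m(m+1)}\,\alpha_3\approx\frac{48}{{\rm e}^2m(m+1)(1-\rho)^2}.
\]

\section{Conclusions and future research}

For a given bound on the moduli of the roots, the worst-case peak of a scalar equation is determined by the number of its terms. No choice of $s$ delays produces a higher peak than the equation of order $s$ with equal roots. Several questions remain open.

First, we have not proved the sharp bound $|x_k|\le\alpha_{k,s}$ when $n>s\ge3$, $\rho>1/2$, and $0<k<(s-1)\rho/(1-\rho)$. In this range we have the estimate~\eqref{eq:allk} and the bound $|x_k|\le\alpha_s$. We expect the sharp bound to hold there too.

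Second, the theorem of~\cite{OS} allows a separate radius for each root. It would be interesting to know whether the peak of~\eqref{eq:main} is bounded by the worst-case peak of the equation of order $s$ whose roots are the $s$ largest root moduli of~\eqref{eq:main}.

Third, Theorem~\ref{th:delays} calls for an arithmetic description of the delays for which $p_*$ has no zeros in the open unit disc. We have given one only for $s=2$. This is a discrete counterpart of the question of dominance of roots of maximal multiplicity in delay-differential equations~\cite{MBN}.

\end{document}
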